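# When Does One-Point Feedback Match Two-Point Feedback? Tight High-Dimensional Rates for Convex Losses of Low Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization with one-point feedback, where each sample is evaluated at a single point. For general Lipschitz losses the sample complexity is at least quadratic in the dimension $d$, whereas two-point feedback needs only $O(d\varepsilon^{-2})$ samples. Ye and Chang (2025) asked for stochastic problem classes on which this gap closes.

We give such a class and determine its complexity. Normalize the Lipschitz constant and the radius of the feasible ball to one, and let $\sigma_0^2\ge1$ bound the variance of the loss at the origin. Queries may leave the ball, but the output may not. Suppose each sample loss is convex with *effective rank* at most $r$. This Gaussian-width parameter is $1$ for every loss of a linear predictor and $O(\log m)$ for a maximum of $m$ affine functions. For small $\varepsilon$ and $d\ge r\varepsilon^{-2}$, the minimax sample complexity is
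$$\Theta\big(dr\,\varepsilon^{-2}+\sigma_0^2r^2\,\varepsilon^{-6}\big),$$
with no logarithmic factors. The costs of dimension and noise therefore add instead of multiplying. For unknown convex losses of a linear predictor, one-point feedback attains the two-point rate once $d\ge\sigma_0^2\varepsilon^{-4}$. In the corresponding regimes we also obtain tight rates with ridge regularization and, for bounded noise, with a limit on the mean-square norm of the queries.

## 1 Introduction

The problem of interest is the stochastic program
$$\min_{x\in\mathcal X}\ \Phi(x)=f(x)+\frac\mu2\|x\|^2,\qquad f(x)=\mathbb E_\xi[f(x,\xi)],\tag{1.1}$$
where each $f(\cdot,\xi)$ is convex and Lipschitz on $\mathbb R^d$. We treat the constrained case, where $\mu=0$ and $\mathcal X$ is bounded, and the regularized case, where $\mu>0$ is known and $\mathcal X=\mathbb R^d$. Support vector machines, logistic regression and quantile regression all have this form.

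A zeroth-order (ZO) algorithm sees only loss values. With *two-point feedback* it evaluates one sample at two points, and the optimal sample complexity is $d\varepsilon^{-2}$ (Duchi et al., 2015; Shamir, 2017). With *one-point feedback* every query uses a fresh sample. The standard estimator (Flaxman et al., 2005; Nesterov and Spokoiny, 2017) is
$$g=\frac{f(x+\alpha u,\xi)-\text{baseline}}{\alpha}\,u,\qquad u\sim\mathcal N(0,I_d).\tag{1.2}$$
Its second moment is of order $d\sigma_0^2/\alpha^2$, and its smoothing error is of order $\alpha\sqrt d$. Balancing the two gives $d^2\sigma_0^2\varepsilon^{-4}$ samples.

Zhang et al. (2022) take the previous observation as the baseline. Ye and Chang (2025) show that this residual feedback has linear dimension dependence on deterministic problems. Their stochastic bound remains $d^2\sigma_0^2\varepsilon^{-4}$. For least squares they restate it through the gradient variance $\sigma_1^2\ge d\sigma_0^2$, which does not make it smaller.

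Some structure is needed to do better. Quadratic lower bounds go back to Shamir (2013). For unit noise, Rajaraman and Han (2026) prove the lower bound $\min\{d^2\varepsilon^{-4},d^{5/2}\varepsilon^{-2}\}$, even with unrestricted queries. Obozov et al. (2026) give the upper bound $\widetilde O(d^{2.71}\varepsilon^{-2})$, and ask which geometries permit fewer than $d^2$ queries for nonsmooth functions. The two-point rate is known, up to logarithms, for linear losses without additive noise (Bubeck et al., 2012). This leaves the question with which Ye and Chang conclude: **on which stochastic problems can one-point feedback reach the optimal linear dependence on $d$?**

We answer it for losses of low effective rank $r$ (Assumption 1). For these losses the smoothing error of (1.2) is only $\alpha\sqrt r$, so retuning $\alpha$ gives $dr\sigma_0^2\varepsilon^{-4}$. This is still not optimal, because the dimension can be removed from the noise term altogether.

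| Feedback | Work | Losses | Convex | $\mu$-strongly convex |
|---|---|---|---|---|
| two-point | Shamir (2017) | general | $d\varepsilon^{-2}$ | – |
| one-point | Ye and Chang (2025) | general | $d^2\sigma_0^2\varepsilon^{-4}$ | $\widetilde O(d^2\sigma_0^2\mu^{-1}\varepsilon^{-3})$ |
| one-point | Obozov et al. (2026), $\sigma_0=1$ | general | $\widetilde O(d^{2.71}\varepsilon^{-2})$ | – |
| one-point | **This paper** | rank $r$ | $\dfrac{dr}{\varepsilon^2}+\dfrac{\sigma_0^2r^2}{\varepsilon^6}$ | $\dfrac{dr}{\mu\varepsilon}+\dfrac{\sigma_0^2r^2}{\mu^2\varepsilon^4}$ |

*Table 1. Sample complexities for unit Lipschitz constant and radius. Our two entries assume $\sigma_0\ge1$ and $\sigma_0\ge1/\mu$ respectively, and the second uses the known regularizer in (1.1). For small $\varepsilon$ they are optimal when $d\ge r\varepsilon^{-2}$ and $d\ge r/(\mu\varepsilon)$ respectively.*

The paper makes three contributions.

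**(i) Separating noise from dimension.** A random subspace of dimension $r\varepsilon^{-2}$ contains a point $p$ of nearly optimal loss, but $p$ can lie far outside $\mathcal X$. We optimize $p$ jointly with a feasible point $x$, and link them by
$$f(x)-f(p)\le\frac{f(x+M(x-p))-f(x)}{M}.\tag{1.3}$$
Noisy queries near $p$ only have to serve a low-dimensional problem. The $d$-dimensional gradient comes from the extrapolated point, where the noise is divided by $M$.

**(ii) An estimator that pays for its own variance.** Sampling variance grows at extrapolated points, so we clip the values there. A second estimator, with a random extrapolation length, compensates for the clipping. Its excess variance is bounded by the progress it makes, which avoids all logarithms.

**(iii) Matching lower bounds.** They hold for all adaptive randomized algorithms, and for $r=1$ they use only linear predictors. They also show that distant queries are necessary. With bounded noise, limiting the root-mean-square query norm to $\Lambda\ge2$ adds a term of exact order $d^2\sigma_0^2/(\Lambda^2\varepsilon^2)$.

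Several ingredients are borrowed. Random projection is classical for margin-based learning (Arriaga and Vempala, 2006) and black-box search (Wang et al., 2016). Zhang et al. (2013) recover a full-dimensional solution from a projected one, using access to the data. Hessian-based effective dimensions appear in ZO analyses by Malladi et al. (2023) and Yue et al. (2023). Amplifying differences by convexity is a familiar device in convex bandits (Agarwal et al., 2013), and Obozov et al. (2026) also combine coarse and fine queries. Sampling a random scale follows randomized multilevel estimation (Rhee and Glynn, 2015).

## 2 Preliminaries

### 2.1 Notation and Assumptions

The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants. Throughout, $u\sim\mathcal N(0,I_d)$.

A query $q\in\mathbb R^d$ returns $f(q,\xi)$ for a fresh, unobserved $\xi$. An algorithm has *error* $\varepsilon$ if its output $\hat x\in\mathcal X$ satisfies $\mathbb E\Phi(\hat x)-\min_{\mathcal X}\Phi\le\varepsilon$. It has *query radius* $\Lambda$ if every query satisfies $\mathbb E\|q\|^2\le\Lambda^2$.

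Unless stated otherwise, $\mathcal X$ is closed, convex and contained in the ball of radius $R$ about the origin, and $0\le\mu\le L_0/R$. We write $x^*$ for a minimizer.

**Assumption 1 (Effective rank).** Each $f(\cdot,\xi)$ is convex, and there is a seminorm $N_\xi$ such that
$$|f(x,\xi)-f(y,\xi)|\le N_\xi(x-y)\le L_0\|x-y\|,\qquad \mathbb E_uN_\xi(u)\le w:=L_0\sqrt r,$$
where $1\le r\le d$.

**Assumption 2 (Value variance).** $\mathbb E(f(0,\xi)-f(0))^2\le\sigma_0^2$, where $\sigma_0\ge L_0R$.

**Assumption 3 (Bounded noise).** $|f(0,\xi)-f(0)|\le\sigma_0$ almost surely, where $\sigma_0\ge L_0R$.

Assumption 3 implies Assumption 2. The algorithm knows $L_0,r,R,\sigma_0$, but not the seminorms. Since they vary with $\xi$, the mean $f$ need not depend on only a few directions.

**Proposition 1.** *Assumption 1 holds in the following cases, where $\ell_\xi$ is convex and $1$-Lipschitz.*

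1. *Linear predictors $\ell_\xi(\langle a_\xi,x\rangle)$ with $\|a_\xi\|\le L_0$, for $r=1$.*
2. *Losses $\ell_\xi(A_\xi x)$ with $\|A_\xi\|_{\rm op}\le L_0$ and $\|A_\xi\|_F^2\le rL_0^2$.*
3. *The maximum or log-sum-exp of $m$ affine functions with slopes of norm at most $L_0$, for $r=\min\{d,2\log(2m)\}$.*

The third case includes multiclass hinge and cross-entropy losses of linear models.

We always subtract an independent observation at the origin. A *read* at $q$ costs two one-point queries and returns
$$F(q)=f(q,\xi)-f(0,\xi').$$
The random function $F$ is convex and has the seminorm $N=N_\xi$. Moreover, $\mathbb EF=f-f(0)$ and $\mathbb EF(0)^2\le2\sigma_0^2$.

### 2.2 Properties of the Random Subspace

Let $k\ge r$. Draw $S\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/k)$ entries, and redraw until $\|S\|_F^2\le2d$. Let $v\sim\mathcal N(0,I_k)$, with $S,v,N$ independent, and put $\Gamma=\sup_{\|z\|\le1}N(Sz)$.

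**Lemma 1.** *Fix $x_1\in\mathcal X$ and let $D=\|x^*-x_1\|$. There is $z^*=z^*(S)$ with $\|z^*\|=D$ such that $h^*=x^*-x_1-Sz^*$ satisfies*
$$\mathbb EN(h^*)^2\le Cw^2D^2/k.$$
*Moreover, $\mathbb EN(Sv)\le2w$, $\mathbb E\Gamma^2\le CL_0^2$ and $\mathbb E\|S\|_{\rm op}^2\le C(1+d/k)$.*

### 2.3 The Sketch-and-Extrapolate Algorithm

The inputs are a distance scale $\rho$, an accuracy $\tau$, a clipping level $B$ and an extrapolation length $M$. They must satisfy
$$0<\rho\le R,\quad 0<\tau\le L_0\rho,\quad B\ge L_0R,\quad 1\le M\le\frac B\tau,\quad B\,\mathbb P\big(|F(0)|+L_0R>B\big)\le\frac{\tau^2}{L_0R}.\tag{2.1}$$
Define
$$\alpha=\frac\tau w,\quad k=\Big\lceil\frac{\rho^2}{\alpha^2}\Big\rceil,\quad \beta=M\alpha,\quad \lambda=\frac M{M+1},\quad M_j=8^{-j}M,\quad \beta_j=2^{-j}\beta,\quad \pi_j=2^{-j-1}.$$
Then $k\ge r$ and $\rho^2\le k\alpha^2\le2\rho^2$. Let $J\ge0$ be the first index with $M_J\le\tau/(L_0R)$. Let $\operatorname{clip}$ be the projection onto $[-5B,5B]$, and let $\phi(y)=\min\{(y-2B)_+,B\}$.

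**Algorithm 1.**

**Initialization:** Take $x_1\in\mathcal X$, $z_1=0\in\mathbb R^k$, a step size $\eta$ and an iteration number $T$. Draw $S$.

**For** $t=1,\dots,T$:

1. Set $p=x_1+Sz_t$ and $h=x_t-p$.
2. Draw $j\ge0$ with probability $\pi_j$, and draw $s$ uniformly from $[0,M_j]$.
3. With three independent reads and fresh Gaussian vectors, form
$$g^{\rm near}=\frac{F(p+\alpha Sv)}{\alpha}v,\qquad g^{\rm far}=\frac{\operatorname{clip}F(x_t+Mh+\beta u)}{\beta}u,\qquad g^{\rm cor}=\frac{\phi(F(x_t+sh+\beta_ju))}{\pi_j\beta_j}u.$$
If $j>J$, set the correction $g^{\rm cor}$ to zero.
4. Set
$$G_t=\Big(\mu x_t+g^{\rm far}+100g^{\rm cor},\ \ \lambda g^{\rm near}-S^\top(\lambda g^{\rm far}+100g^{\rm cor})\Big).$$
5. Project $(x_t,z_t)-\eta G_t$ onto $\mathcal X\times\{z:\|z\|\le2R\}$ to obtain $(x_{t+1},z_{t+1})$.

**Return:** $\hat x=T^{-1}\sum_{t=1}^Tx_t$.

Each iteration uses six queries, one projection and $O(dk)$ further operations.

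## 3 Convergence Analysis for Algorithm 1

In Lemmas 2–3 and Theorem 1, Assumptions 1–2 and condition (2.1) are in force. Write $\mathbb E_t$ for expectation given $S$ and the past. For a fresh $F$ and $v$, define
$$P=\sum_{j=0}^J\frac B{M_j}\mathbf 1\{F(x_t+M_jh)\ge4B\},\qquad \mathcal E=\tau+\frac{N(h^*)^2}\tau+\alpha N(Sv)+\frac{\tau\Gamma^2}{L_0^2}.$$
The penalty $P$ measures how soon the loss becomes large along the ray from $x_t$. The error $\mathcal E$ does not involve the iterate, and Lemma 1 gives
$$\mathbb E\,\mathcal E\le C\tau(1+D^2/\rho^2).\tag{3.1}$$

### 3.1 Nonsmooth and Convex Case

We begin with the second moment of the update direction.

**Lemma 2.** *Let $V=dB^2/\beta^2+k\sigma_0^2/\alpha^2$. Then*
$$\mathbb E_t\|G_t\|^2\le\frac{C_1V}\tau\,\mathbb E_t[\mathcal E+P].$$

The direction $G_t$ is biased, but $P$ enters its mean with a favorable sign.

**Lemma 3.** *At every iteration,*
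$$\mathbb E_t\big\langle G_t,(x_t-x^*,z_t-z^*)\big\rangle\ge\Phi(x_t)-\Phi(x^*)+8\,\mathbb E_tP-C\,\mathbb E_t\mathcal E.$$

With a small enough step size, the gain in Lemma 3 absorbs the penalty in Lemma 2.

**Theorem 1.** *With $\eta=\tau/(C_1V)$ and $T=\lceil\rho^2/(\eta\tau)\rceil$, Algorithm 1 satisfies*
$$\mathbb E\Phi(\hat x)-\Phi(x^*)\le C_0\tau\Big(1+\frac{\|x_1-x^*\|^2}{\rho^2}\Big),\qquad T\le C\Big(\frac{dkB^2}{M^2\tau^2}+\frac{k^2\sigma_0^2}{\tau^2}\Big).$$

**Corollary 2.** *Let Assumptions 1–2 hold, $\mu=0$ and $\varepsilon\le L_0R$. Put $k_\varepsilon=rL_0^2R^2/\varepsilon^2$. Then error $\varepsilon$ is attained with*
$$O\Big(dk_\varepsilon+\frac{\sigma_0^2k_\varepsilon^2}{\varepsilon^2}\Big)=O\Big(\frac{drL_0^2R^2}{\varepsilon^2}+\frac{\sigma_0^2r^2L_0^4R^4}{\varepsilon^6}\Big)$$
*queries.*

For $r=1$ the first term is the two-point rate. The second term does not contain $d$. Shortening the extrapolation gives the following tradeoff.

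**Corollary 3.** *Suppose also that Assumption 3 holds, $d\ge k_\varepsilon$ and $\Lambda\ge2R$. Then error $\varepsilon$ is attained with query radius $\Lambda$ and*
$$O\Big(dk_\varepsilon+\frac{\sigma_0^2}{\varepsilon^2}\Big(k_\varepsilon^2+\frac{d^2R^2}{\Lambda^2}\Big)\Big)$$
*queries.*

### 3.2 Nonsmooth and Strongly Convex Case

**Corollary 4.** *Let $\mathcal X=\mathbb R^d$, $\mu>0$ and $\varepsilon\le L_0^2/(2\mu)$. Let Assumptions 1–2 hold with $R=L_0/\mu$. Restarting Algorithm 1 attains error $\varepsilon$ with*
$$O\Big(\frac{drL_0^2}{\mu\varepsilon}+\frac{\sigma_0^2r^2L_0^4}{\mu^2\varepsilon^4}\Big)$$
*queries.*

**Remark 1.** Corollaries 2 and 4 remain true if each answer carries additional query-dependent noise with conditional mean zero and variance at most $\sigma_0^2$. They therefore cover the noise model of Ye and Chang (2025) whenever the mean function satisfies Assumption 1. The proof is in Appendix C.

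## 4 Lower Bounds

**Theorem 5.** *Let $1\le r\le d$, $\sigma_0\ge L_0R$ and $\varepsilon\le L_0R/160$. Consider either of two problems:*

- *$\mu=0$ and $\mathcal X$ is the ball of radius $R$;*
- *$\mu>0$, $\mathcal X=\mathbb R^d$ and $R:=\sqrt{\varepsilon/\mu}$.*

*Suppose an adaptive randomized algorithm makes $T$ queries. Suppose it has query radius $\Lambda\le\infty$ and error $\varepsilon$ on every instance satisfying Assumptions 1 and 3. Then*
$$T\ge c\,\frac{\sigma_0^2}{\varepsilon^2}\Big(\min\{d,k_\varepsilon\}^2+\frac{d^2R^2}{\Lambda^2}\Big).$$
*If $d\ge k_\varepsilon$, then also $T\ge c\,dk_\varepsilon$. For $r=1$, both conclusions hold within the class of linear predictors.*

Comparing this with Section 3 gives the main result.

**Corollary 6.** *For the two problems and the parameter range of Theorem 5, if $d\ge k_\varepsilon$, then Corollaries 2–4 are minimax optimal up to absolute constants under their respective assumptions.*

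As an example, take linear predictors with $L_0=R=\sigma_0=1$ and unrestricted queries. The sample complexity is:

- $\Omega(d^2\varepsilon^{-2})$ for $d\le\varepsilon^{-2}$;
- $\Theta(\varepsilon^{-6})$ for $\varepsilon^{-2}\le d\le\varepsilon^{-4}$;
- $\Theta(d\varepsilon^{-2})$ for $d\ge\varepsilon^{-4}$.

In the last regime, with bounded noise, a query radius of order $\sqrt d$ is necessary and sufficient for the two-point rate.

## 5 Conclusion

For convex Lipschitz losses of low effective rank in high dimension, the costs of dimension and noise under one-point feedback are additive. Both costs are determined up to constants, as is the price of limiting the query radius under bounded noise.

Our bounds do not match when $d$ is much smaller than $k_\varepsilon$. They concern the returned point and not the losses at the queries. They also exclude the squared loss, which is not globally Lipschitz.

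## Appendix A. Some Useful Lemmas

**Lemma 4.** *Let $N$ be a seminorm as in Assumption 1.*

1. *For Lipschitz $\varphi$ and $\beta>0$, $\mathbb E[\varphi(y+\beta u)u]=\beta\,\mathbb E\nabla\varphi(y+\beta u)$.*
2. *$\mathbb EN(u)^8\le Cw^8$, and $\mathbb E\|Au\|^4\le3\|A\|_F^4$ for every matrix $A$.*
3. *If $S$ has independent $\mathcal N(0,1/k)$ entries, then $\mathbb E\sup_{\|z\|\le1}N(Sz)^2\le C(L_0^2+w^2/k)$.*

Part 1 is Stein's identity. Part 2 follows from Gaussian concentration and a direct computation. Part 3 is Chevet's inequality combined with Gaussian concentration (Vershynin, 2018, Theorems 8.7.1 and 5.2.2).

For $\nu\ge2$, let $\mathcal D_\nu$ be the law with density proportional to $(1-s^2)^\nu$ on $[-1,1]$. Beta integrals give its location Fisher information
$$I_\nu=\frac{\nu(2\nu+1)}{\nu-1}.$$
In particular $I_2=10$. For $\zeta\sim\mathcal D_2$ we have $\mathbb E\zeta^2=1/7$ and $\mathbb E|\zeta|=5/16$.

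**Lemma 5.** *Let $\theta/b\in\mathbb R^n$ have independent $\mathcal D_2$ coordinates. Suppose the answer to the adaptive query $q_t$ is*
$$H(\theta,q_t,\chi_t)+\varsigma(q_t)\zeta_t,$$
*where $\chi_t$ and $\zeta_t\sim\mathcal D_\nu$ are fresh independent variables and $H$ is Lipschitz in $\theta$. Put*
$$\mathcal I=I_\nu\sum_t\mathbb E\frac{\|\nabla_\theta H(\theta,q_t,\chi_t)\|^2}{\varsigma(q_t)^2},$$
*counting answers that do not depend on $\theta$ as zero. If $\mathcal I\le n/b^2$, then every estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge nb^2/11$.*

*Proof.* Include the $\chi_t$ and the algorithm's random seed in the transcript. Its likelihood is absolutely continuous in each $\theta_i$. The scores of successive answers are martingale differences. Hence the prior-averaged Fisher informations $\mathcal I_i$ of the coordinates sum to $\mathcal I$.

The van Trees inequality (Gill and Levit, 1995) gives $\mathbb E(\hat\theta_i-\theta_i)^2\ge(\mathcal I_i+10/b^2)^{-1}$. By Jensen's inequality, the sum over $i$ is at least $n^2/(\mathcal I+10n/b^2)\ge nb^2/11$. ∎

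## Appendix B. Proofs of Section 2

**Proof of Proposition 1.** Take $N_\xi(h)=|\langle a_\xi,h\rangle|$, $\|A_\xi h\|$ and $\max_i|\langle a_i,h\rangle|$ respectively, where the $a_i$ are the slopes. Their Gaussian means are at most $L_0$, $\|A_\xi\|_F$ and $L_0\sqrt{\min\{d,2\log(2m)\}}$. ∎

**Proof of Lemma 1.** By Markov's inequality, a draw of $S$ is accepted with probability at least $1/2$. Conditioning therefore at most doubles nonnegative expectations, and we may work with a Gaussian $S$.

If $D=0$, take $z^*=0$. Otherwise put $e=(x^*-x_1)/D$, $\Pi=I-ee^\top$ and $z^*=DS^\top e/\|S^\top e\|$. Since $\Pi S$ is independent of $S^\top e$, the vector $h^*$ has the law of
$$D(1-\|S^\top e\|)e-Dk^{-1/2}\Pi u.$$
We have $\mathbb E(1-\|S^\top e\|)^2\le\mathbb E(1-\|S^\top e\|^2)^2=2/k$. Jensen's inequality gives $\mathbb EN(\Pi u)^2\le\mathbb EN(u)^2\le Cw^2$. This proves the first bound.

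Next, $Sv$ has the law of $\|v\|u/\sqrt k$, so $\mathbb EN(Sv)\le w$ before conditioning. The last two bounds are Lemma 4(3), applied to $N$ with $k\ge r$ and to the Euclidean norm. ∎

## Appendix C. Proofs of Section 3

Fix an iteration and write $x=x_t$, $z=z_t$ and $p^*=x_1+Sz^*=x^*-h^*$. The three estimators are bounded separately, so their expectations can be written with one generic $F$.

Define the convex function $\psi(s)=F(x+sh)$. Then $\psi(-1)=F(p)$ and $\psi(0)=F(x)$. Also define
$$\mathcal G=\{|F(0)|+L_0R\le B\},\qquad \mathcal B_j=\mathcal G^c\cup\{\beta_jN(u)>B/2\},\qquad Q=\|u\|^2+\|S^\top u\|^2.$$
On $\mathcal G$ we have $|F|\le B$ throughout $\mathcal X$. Furthermore, $\mathbb E_tQ\le3d$ and $\mathbb E_tQ^2\le27d^2$.

Let $\delta_j=\mathbb P(\mathcal G^c)+(\beta_jw/B)^4$. We have $\mathbf 1_{\mathcal B_j}\le\mathbf 1_{\mathcal G^c}+(2\beta_jN(u)/B)^4$, and $\mathcal G$ is independent of $u$. Lemma 4(2) and Cauchy–Schwarz then give
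$$\mathbb P(\mathcal B_j)\le C\delta_j,\qquad \mathbb E_t[Q\mathbf 1_{\mathcal B_j}]\le Cd\,\delta_j.\tag{C.1}$$
Since $M_J>\tau/(8L_0R)$ and $\beta w=M\tau\le B$, condition (2.1) gives
$$\sum_{j=0}^J\frac{B\delta_j}{M_j}\le\frac87\cdot\frac{B\,\mathbb P(\mathcal G^c)}{M_J}+\sum_{j\ge0}2^{-j}\tau\Big(\frac{M\tau}B\Big)^3\le12\tau.\tag{C.2}$$

**Proof of Lemma 2.** For the near estimator,
$$|F(p+\alpha Sv)|\le|F(0)|+L_0R+\Gamma(2R+\alpha\|v\|).$$
Using $k\alpha^2\le2R^2$ and $\sigma_0\ge L_0R$, we obtain
$$\mathbb E_t\|g^{\rm near}\|^2\le\frac{Ck}{\alpha^2}\big(\sigma_0^2+R^2\mathbb E_t\Gamma^2\big)\le\frac{CV}\tau\mathbb E_t\mathcal E.$$
For the far estimator, $\mathbb E_t[\|g^{\rm far}\|^2+\|S^\top g^{\rm far}\|^2]\le75dB^2/\beta^2$. For the regularizer, $\|\mu x\|\le L_0\le w\le B/\beta$.

It remains to treat the correction. Suppose that $j\ge1$, that $\mathcal B_j$ fails, and that $\phi(F(x+sh+\beta_ju))\ne0$. Then $\psi(s)>3B/2$ and $\psi(0)\le B$. Since $0<s\le M_j$, convexity gives
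$$\psi(M_{j-1})\ge\psi(s)+(8M_j-s)\frac{B}{2s}\ge5B.$$
Hence, for $j\ge1$,
$$\phi(F(x+sh+\beta_ju))^2\le B^2\big(\mathbf 1\{\psi(M_{j-1})\ge4B\}+\mathbf 1_{\mathcal B_j}\big).$$
The first indicator is independent of $u$. For $j=0$ we use $\phi\le B$. Since $1/(\pi_j\beta_j^2)=2M/(M_j\beta^2)$, (C.1) and (C.2) yield
$$\mathbb E_t\big[\|g^{\rm cor}\|^2+\|S^\top g^{\rm cor}\|^2\big]\le\frac{6dB^2}{\beta^2}+\frac{CdMB}{\beta^2}(\mathbb E_tP+\tau).$$
The lemma follows from $M\le B/\tau$ and $\mathcal E\ge\tau$. ∎

**Proof of Lemma 3.** Put $q=x+Mh$ and $q^*=x^*+Mh^*$. Since $S(z-z^*)=p-p^*$, the inner product in the lemma equals
$$\langle\mu x,x-x^*\rangle+\lambda\langle g^{\rm near},z-z^*\rangle+(1-\lambda)\langle g^{\rm far},q-q^*\rangle+100\langle g^{\rm cor},h-h^*\rangle.\tag{C.3}$$
The first term is at least $\frac\mu2(\|x\|^2-\|x^*\|^2)$.

*Step 1: the near and far terms.* Stein's identity in $\mathbb R^k$, convexity and Jensen's inequality give
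$$\begin{aligned}\mathbb E_t\langle g^{\rm near},z-z^*\rangle&\ge\mathbb E_t[F(p+\alpha Sv)-F(p^*+\alpha Sv)]\\&\ge\mathbb E_t[F(p)-F(x^*)-N(h^*)-\alpha N(Sv)].\end{aligned}$$
Let $I=\mathbf 1\{|F(q+\beta u)|<5B\}$. Stein's identity in $\mathbb R^d$ and convexity give
$$\begin{aligned}\mathbb E_t\langle g^{\rm far},q-q^*\rangle&=\mathbb E_t\big[I\langle\nabla F(q+\beta u),q-q^*\rangle\big]\\&\ge\mathbb E_t\big[I\,(F(q+\beta u)-F(q^*+\beta u))\big]\\&\ge\mathbb E_t\big[I\,(\psi(M)-F(x^*))-2\beta N(u)-MN(h^*)\big].\end{aligned}$$
Define
$$Z=F(x)-F(x^*)-\lambda(F(p)-F(x^*))=\lambda(\psi(0)-\psi(-1))+(1-\lambda)(F(x)-F(x^*)).$$
Because $x=\lambda p+(1-\lambda)q$, convexity implies
$$Z\le(1-\lambda)(\psi(M)-F(x^*)).\tag{C.4}$$
We also have $1-\lambda\le1/M$, $\alpha\mathbb EN(u)\le\tau$ and $N(h^*)\le\mathcal E$. The second and third terms of (C.3) therefore have total expectation at least
$$f(x)-f(x^*)-\mathbb E_t[(1-I)Z]-C\mathbb E_t\mathcal E.\tag{C.5}$$

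*Step 2: the cost of clipping.* We claim that
$$(1-I)Z\le42P+5\alpha N(u)+\frac{M_JN(h)^2}B+\frac{3B}{M_J}\mathbf 1_{\mathcal G^c}.\tag{C.6}$$
There are three cases.

- **$\mathcal G$ fails.** Then $Z\le N(h)+2L_0R$. The claim follows from $N(h)\le M_JN(h)^2/B+B/M_J$ and $L_0R\le B\le B/M_J$.

- **$\mathcal G$ holds and $\psi(M)<4B$.** If $\psi(M)\le-B$, then $Z\le0$ by (C.4). Otherwise $|\psi(M)|<4B$, and (C.4) gives $Z\le5B/M$. In that case $I=0$ forces $\beta N(u)\ge B$, so $(1-I)Z\le5\alpha N(u)$.

- **$\mathcal G$ holds and $\psi(M)\ge4B$.** Then $(1-\lambda)(F(x)-F(x^*))\le2B/M\le2P$. Let $j\le J$ be the largest index with $\psi(M_j)\ge4B$. If $j<J$, then
$$\psi(0)-\psi(-1)\le\frac{\psi(M_{j+1})-\psi(0)}{M_{j+1}}\le\frac{40B}{M_j}\le40P.$$
If $j=J$, then $M_JN(h)\ge3B$, so $\psi(0)-\psi(-1)\le N(h)\le M_JN(h)^2/B$.

This proves (C.6). Now $N(h)\le2R(L_0+\Gamma)$, $M_J\le\tau/(L_0R)$ and $B\ge L_0R$, so $M_JN(h)^2/B\le8\mathcal E$. Together with (C.2), this gives
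$$\mathbb E_t[(1-I)Z]\le42\,\mathbb E_tP+C\mathbb E_t\mathcal E.\tag{C.7}$$

*Step 3: the correction.* Let $\psi_j(s)=F(x+sh+\beta_ju)$ and $\phi'=\mathbf 1_{(2B,3B)}$. For almost every $(u,s)$, the function $F$ is differentiable at this point. There $\langle\nabla F,h\rangle=\psi_j'(s)$ and
$$\langle\nabla F,h^*\rangle\le N(h^*)\le\frac B{4M_j}+\frac{M_jN(h^*)^2}B.$$
Stein's identity gives
$$\mathbb E_t\langle g^{\rm cor},h-h^*\rangle\ge\sum_{j=0}^J\mathbb E_t\Big[A_j-\frac{M_jN(h^*)^2}B\Big],$$
where
$$A_j=\frac1{M_j}\int_0^{M_j}\phi'(\psi_j(s))\Big(\psi_j'(s)-\frac B{4M_j}\Big)\,ds.$$

Suppose $\mathcal B_j$ fails, so that $\psi_j(0)\le3B/2$. Wherever $\phi'(\psi_j(s))\ne0$, convexity gives
$$\psi_j'(s)\ge\frac{\psi_j(s)-\psi_j(0)}s\ge\frac B{2M_j}.$$
The integrand is then at least $\frac12(\phi\circ\psi_j)'$. Therefore
$$A_j\ge\frac{\phi(\psi_j(M_j))}{2M_j}\ge\frac B{2M_j}\mathbf 1\{\psi(M_j)\ge4B\}.$$
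On $\mathcal B_j$, integrating $(\phi\circ\psi_j)'$ and using $0\le\phi\le B$ gives $A_j\ge-5B/(4M_j)$. In both cases,
$$A_j\ge\frac B{2M_j}\mathbf 1\{\psi(M_j)\ge4B\}-\frac{2B}{M_j}\mathbf 1_{\mathcal B_j}.$$
We sum over $j$, using (C.1), (C.2) and $\sum_jM_j/B\le2/\tau$. This yields
$$\mathbb E_t\langle g^{\rm cor},h-h^*\rangle\ge\tfrac12\mathbb E_tP-C\mathbb E_t\mathcal E.\tag{C.8}$$

Substituting (C.5), (C.7) and (C.8) into (C.3) leaves the coefficient $50-42=8$ on $\mathbb E_tP$. ∎

**Proof of Theorem 1.** The point $(x^*,z^*)$ lies in the projection set. Its squared distance from $(x_1,0)$ is $2D^2$. Since projection is nonexpansive, telescoping gives
$$\frac1T\sum_{t=1}^T\Big(\big\langle G_t,(x_t-x^*,z_t-z^*)\big\rangle-\frac\eta2\|G_t\|^2\Big)\le\frac{D^2}{\eta T}\le\frac{\tau D^2}{\rho^2}.$$
By Lemma 2, $\frac\eta2\mathbb E_t\|G_t\|^2\le\frac12\mathbb E_t[\mathcal E+P]$. By Lemma 3 and $P\ge0$, each summand then has conditional expectation at least $\Phi(x_t)-\Phi(x^*)-C\mathbb E_t\mathcal E$.

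The error bound follows from (3.1) and convexity of $\Phi$, and we may take $C_0\ge1$. The bound on $T$ follows from $\rho^2\le k\alpha^2$ and $\beta=M\alpha$. ∎

**Proof of Corollary 2.** Take $\rho=R$ and $\tau=\varepsilon/(5C_0)$, and choose
$$B\ge\frac{8\sigma_0^2L_0R}{\tau^2},\qquad M=\frac B\tau.\tag{C.9}$$
Then $B\ge2L_0R$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le8\sigma_0^2/B^2$, so (2.1) holds. Apply Theorem 1 with $D\le2R$ and $k\le Ck_\varepsilon$. ∎

**Proof of Corollary 3.** Keep $\rho$ and $\tau$, and take $B=3\sigma_0$. Then $\mathbb P(\mathcal G^c)=0$.

We have $\|h\|\le2R(1+\|S\|_{\rm op})$ and $R^2/k\le\alpha^2$. The condition $d\ge k_\varepsilon$ gives $R^2\le C\alpha^2d$. By Lemma 1, Algorithm 1 therefore has query radius $C_2M\alpha\sqrt d$ for some $C_2\ge2$.

If $\Lambda\ge C_2\alpha\sqrt d$, take
$$M=\min\Big\{\frac B\tau,\ \frac{\Lambda}{C_2\alpha\sqrt d}\Big\}.$$
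Theorem 1 and $k\alpha^2\le2R^2$ give the claim.

Otherwise set $\beta=\Lambda/(C_2\sqrt d)<\alpha$, and run averaged projected gradient descent with $g=F(x+\beta u)u/\beta$. Its queries have mean-square norm at most $R^2+\Lambda^2/4\le\Lambda^2$. As in Step 1,
$$\mathbb E\langle g,x-x^*\rangle\ge f(x)-f(x^*)-\tau.$$
Since $|F(x+\beta u)|\le3\sigma_0+\beta N(u)$, we also have $\mathbb E\|g\|^2\le Cd\sigma_0^2/\beta^2$. The same telescoping argument reaches error $\varepsilon$ in
$$O\Big(\frac{R^2d\sigma_0^2}{\beta^2\varepsilon^2}\Big)=O\Big(\frac{d^2\sigma_0^2R^2}{\Lambda^2\varepsilon^2}\Big)$$
steps. ∎

**Proof of Corollary 4.** The minimizer lies in the ball of radius $R=L_0/\mu$, so we work on that ball. Put $\Delta_i=2^{-i}L_0^2/(2\mu)$. The origin has error at most $\Delta_0$.

Stage $i\ge0$ starts from the previous output, or from the origin if $i=0$. It uses a fresh $S$, the choice (C.9), and
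$$\tau=\frac{\Delta_i}{4C_0},\qquad \rho^2=\frac{2\Delta_i}\mu.$$
These parameters satisfy (2.1).

If the starting point has error $\Delta_i$, strong convexity gives $\mathbb ED^2\le\rho^2$. Theorem 1, applied conditionally, then gives error $2C_0\tau=\Delta_{i+1}$. Stage $i$ has $k=O(w^2/(\mu\Delta_i))$. The costs grow geometrically, and summing over the stages with $\Delta_i>\varepsilon$ proves the claim. ∎

**Proof of Remark 1.** The extra noise leaves the mean of $g^{\rm near}$ unchanged and adds $O(k\sigma_0^2/\alpha^2)$ to its second-moment bound.

The maps $\operatorname{clip}$ and $\phi$ are $1$-Lipschitz. The other two estimators therefore change $G_t$ by a vector whose conditional second moment is at most
$$\frac{Cd\sigma_0^28^J}{\beta^2}\le\frac{Cd\sigma_0^2w^2L_0R}{\tau^2B}.$$
Here we used $\beta=B/w$ and $8^J\le8BL_0R/\tau^2$.

Under (C.9), the value of $T$ does not depend on $B$. We may thus choose $B$ large enough that this second moment is at most $\tau^2/R^2$. Since $\|(x_t-x^*,z_t-z^*)\|\le5R$, Lemmas 2 and 3 continue to hold with larger absolute constants. ∎

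## Appendix D. Proofs of Section 4

**Proof of Theorem 5.** We use the prior of Lemma 5. The linear instances adapt standard constructions (Shamir, 2013; Duchi et al., 2015). Below, $\zeta\sim\mathcal D_2$.

*Step 1: the terms $d^2\sigma_0^2R^2/(\Lambda^2\varepsilon^2)$ and $dk_\varepsilon$.* Take $n=d$ and $b=36\varepsilon/(R\sqrt d)$. Then $\|\theta\|\le36\varepsilon/R\le L_0/2$. Consider three families.

**(a)** Let $f(x,\xi)=\langle\theta,x\rangle+\sigma_0\zeta$. This is a linear predictor, and $\mathcal I\le10T\Lambda^2/\sigma_0^2$.

**(b)** For $d\ge k_\varepsilon$, let
$$f(x,\xi)=\langle\theta,x\rangle+\gamma(1+\zeta)\|x\|,\qquad \gamma=\frac w{4\sqrt d}\le\frac\varepsilon{4R}.$$
Assumption 1 holds with $N(h)=|\langle\theta,h\rangle|+2\gamma\|h\|$. Here $\mathcal I\le10T/\gamma^2=160Td/w^2$.

**(c)** Let $f(x,\xi)=\langle\theta+L_0\omega/2,x\rangle$, where $\omega$ has density proportional to $(1-\|\omega\|^2)^2$ on the unit ball. This is a linear predictor. Each one-dimensional marginal of $\omega$ is $\mathcal D_{(d+3)/2}$, whose Fisher information is at most $10d$. Hence $\mathcal I\le40Td/L_0^2$.

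All three families satisfy Assumption 3. Each has mean $f(x)=\langle\theta,x\rangle+\gamma\|x\|$ with $0\le\gamma\le\varepsilon/(4R)$.

Suppose that $\mathcal I\le d/b^2$. By Lemma 5, the posterior mean $\bar\theta$ satisfies
$$\mathbb E\|\bar\theta\|^2\le db^2\Big(\frac17-\frac1{11}\Big)=\frac4{77}db^2.$$
Also $\mathbb E\|\theta\|\ge\frac5{16}b\sqrt d$. In the constrained problem, the expected error is therefore at least
$$\mathbb E\langle\bar\theta,\hat x\rangle+R\,\mathbb E\|\theta\|-\gamma R\ge36\varepsilon\Big(\frac5{16}-\sqrt{\frac4{77}}\Big)-\frac\varepsilon4>\varepsilon.$$
In the regularized problem, compare with the point $-\theta/\mu$ and apply Lemma 5 to $\hat\theta=-\mu\hat x$. The expected error is at least
$$\frac{\mathbb E\|\mu\hat x+\theta\|^2}{2\mu}-\frac{\gamma\,\mathbb E\|\theta\|}\mu\ge\frac{36^2}{22}\varepsilon-9\varepsilon>\varepsilon.$$

Hence $\mathcal I>d/b^2=d^2R^2/(36\varepsilon)^2$ in each family. Family (a) gives $T\ge cd^2\sigma_0^2R^2/(\Lambda^2\varepsilon^2)$. Family (b) gives $T\ge cdk_\varepsilon$. Family (c) gives the same bound for linear predictors when $r=1$.

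*Step 2: the term $\sigma_0^2\min\{d,k_\varepsilon\}^2/\varepsilon^2$.* Set
$$m=\lfloor r\rfloor,\qquad n=\min\Big\{d,\Big\lfloor m\Big(\frac{L_0R}{160\varepsilon}\Big)^2\Big\rfloor\Big\},\qquad b=\frac R{\sqrt n},\qquad \gamma=\frac{80\varepsilon}R\sqrt{\frac nm}.$$
Then $n\ge m$, $n\ge c\min\{d,k_\varepsilon\}$, $\|\theta\|\le R$ and $\gamma\le L_0/2$.

Let $\bar x$ denote the first $n$ coordinates of $x$. Let $\Pi_\xi$ be the projection onto a uniformly random $m$-dimensional subspace of $\mathbb R^n$. Define
$$f(x,\xi)=\gamma\|\Pi_\xi(\bar x-\theta)\|+\frac{\sigma_0}2\zeta.$$
Assumption 1 holds by Proposition 1. Assumption 3 holds because $\gamma R\le\sigma_0/2$. For $m=1$ the loss is a linear predictor, namely absolute-deviation regression with noisy loss values.

By rotation invariance, an answer has the law of
$$\gamma\chi\|\bar x-\theta\|+\frac{\sigma_0}2\zeta,$$
where $\chi$ is the length of the projection of a fixed unit vector. We have $\mathbb E\chi^2=m/n$ and $\mathbb E\chi^4\le3m^2/n^2$. Hölder's inequality then gives $\mathbb E\chi\ge\sqrt{m/(3n)}$. Consequently,
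$$f(x)\ge\frac{46\varepsilon}R\|\bar x-\theta\|,\qquad \mathcal I\le\frac{40T\gamma^2m}{n\sigma_0^2}\le\frac{CT\varepsilon^2}{R^2\sigma_0^2}.$$

Suppose that $\mathcal I\le n/b^2=n^2/R^2$. Let $\hat\theta$ be the first $n$ coordinates of the output, projected onto the ball of radius $R$. Lemma 5 gives
$$\mathbb E\|\hat\theta-\theta\|\ge\frac{\mathbb E\|\hat\theta-\theta\|^2}{2R}\ge\frac R{22}.$$
Thus $\mathbb E\Phi(\hat x)\ge\mathbb Ef(\hat x)>2\varepsilon$. In both problems, however, $\Phi\le\varepsilon/2$ at the feasible point $(\theta,0)$. This contradicts error $\varepsilon$.

Therefore $T\ge cn^2\sigma_0^2/\varepsilon^2$. Combining the two steps proves the theorem. ∎
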